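# Consistent Gradients for Differentiable Particle Filtering via Entropy-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The Differentiable Particle Filter (DPF) of Corenflos et al. (2021) resamples by entropy-regularized optimal transport so that models can be trained with gradients. Its convergence theory, however, controls only the values of the estimates. We prove that their derivatives converge too. Consider a smooth positive model on a compact convex subset of $\mathbb R^d$, a general proposal, and regularization $\epsilon$. We show that the log-likelihood and the score have error $O(T\epsilon)$ after $T$ observations, and that the filter and its parameter derivative have error $O(\epsilon)$ on smooth test functions. For one draw of the random seed, these bounds hold with high probability at all parameter values simultaneously. They require about $\epsilon^{-\max(2,1+d/2)}$ particles, times a horizon factor that is bounded under a contraction condition. The order $\epsilon$ is attained, and the gradients can diverge if $\epsilon$ vanishes too quickly.

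## 1. Introduction

Particle filters are made differentiable so that their gradients can be used for learning. Convergence of an estimate does not imply convergence of its gradient, and differentiating a regularized transport plan produces a factor $1/\epsilon$ at each time step. This section fixes the model and the algorithm, reviews the known guarantees, and lists our results.

### 1.1 State-Space Models

Let $\mathcal X\subset\mathbb R^d$ be the state space and fix observations $y_{1:T}$. A vector $\theta\in\Theta$ collects the parameters of both the model and the sampler, and is usually omitted from the notation. We write $f_t(x'|x)$ for the transition density and $g_t(x')=g_\theta(y_t|x')$ for the observation density. The initial density is $f_1$, which does not depend on $x$.

Put $\beta^{(0)}=\delta_{x_0}$ for an arbitrary $x_0\in\mathcal X$. The filters $\beta^{(t)}=p_\theta(x_t|y_{1:t})$ and the log-likelihood $\ell$ are given by
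$$
L_t\psi(x)=\int f_t(x'|x)g_t(x')\psi(x')\,dx',\qquad Z_t=\beta^{(t-1)}(L_t1),
$$
$$
\beta^{(t)}=\beta^{(t-1)}L_t/Z_t,\qquad \ell(\theta)=\sum_{t=1}^T\log Z_t .
$$

### 1.2 Particle Filtering

Let $q_t(x'|x)$ be a proposal density. It is sampled as $\Psi_t(x,U)$, where $\Psi_t$ may depend on $\theta$ but the law of $U$ does not. Put $\omega_t=f_tg_t/q_t$ and $\tilde X_0^i=x_0$. With independent variables $U_t^i$, the DPF repeats three steps.

1. Set $X_t^i=\Psi_t(\tilde X_{t-1}^i,U_t^i)$ and $\omega_t^i=\omega_t(\tilde X_{t-1}^i,X_t^i)$ for $i\le N$.
2. Form $\hat Z_t=\frac1N\sum_i\omega_t^i$, $\alpha_N^{(t)}=\frac1N\sum_i\delta_{X_t^i}$ and $\beta_N^{(t)}=(N\hat Z_t)^{-1}\sum_i\omega_t^i\delta_{X_t^i}$.
3. Apply the transform of Section 2 to obtain $\tilde\beta_N^{(t)}=\frac1N\sum_i\delta_{\tilde X_t^i}$.

It returns $\hat\ell(\theta)=\sum_t\log\hat Z_t$. Gradients are taken with all $U_t^i$ fixed. The measure $\alpha_N^{(t)}$ approximates $\alpha^{(t)}=\beta^{(t-1)}q_t$.

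### 1.3 Related Work and Contributions

Corenflos et al. (2021), building on the ensemble transform of Reich (2013), show that discarding the resampling terms gives an inconsistent score estimate. Their main consistency result for the DPF (Proposition 4.3) states that $\tilde\beta_N^{(t)}$ and $\hat\ell$ converge when $\epsilon_N=o(1/\log N)$. It concerns a fixed $\theta$ and a modified bootstrap filter, and makes no assertion about the gradient. Its bound iterates a function of order $x^{1/8}$, so the exponent of $N$ deteriorates geometrically in $t$.

Chen & Li (2024) prove consistency of the particle estimates for filters built from normalizing flows, under the same schedule. Guarantees are also known for diffusion resampling (Andersson & Zhao, 2026), relaxed systematic resampling (Cumlin & Chatterjee, 2026) and a filter that samples from a learned entropic plan (Zhao & Jasra, 2026). These results also concern values. Consistent score estimates can be obtained by other algorithms (Poyiadjis et al., 2011; Del Moral et al., 2015; Ścibior & Wood, 2021), but they are not derivatives of a smooth simulated likelihood. To our knowledge, consistency of the DPF gradient has not been proved.

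On the transport side, Carlier et al. (2022) study smoothness in the marginals at fixed $\epsilon$. Pooladian & Niles-Weed (2021), Mulcahy & Pal (2026) and Gvalani & Koch (2026) study convergence and regularity of entropic maps as $\epsilon\to0$. González-Sanz & Sheng (2024) differentiate the unregularized map for smooth densities. Here we need a derivative with respect to atomic marginals, with bounds uniform as $\epsilon\to0$.

We make three contributions.

- We bound the Jacobian of the resampling step independently of $N$ and $\epsilon$, and show that the derivative of its bias is $O(\epsilon)$.
- We strengthen consistency of the DPF to convergence in $C^1(\Theta)$, for the unmodified algorithm and general proposals. The rate exponent does not depend on time.
- We show that the gradient error is exactly of order $\epsilon$ in general, and that $\epsilon_N=o(1/\log N)$ alone does not give convergence in $C^1(\Theta)$.

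Our hypotheses require more smoothness and positivity than those of Corenflos et al., but their contraction hypothesis is not needed for consistency. All proofs are in the appendices.

## 2. Differentiable Resampling via Entropy-Regularized Optimal Transport

Take locations $\mathbf x\in\mathcal X^N$ and log-weights $\mathbf l\in\mathbb R^N$. Let $w_i=e^{l_i}/\sum_je^{l_j}$, $\alpha_N=\frac1N\sum_i\delta_{x_i}$ and $\beta_N=\sum_iw_i\delta_{x_i}$. Throughout,
$$r=\sqrt{\epsilon/2}.$$

Among couplings of $\alpha_N$ and $\beta_N$, minimize the mean of $|x-z|^2$ plus $\epsilon$ times the entropy relative to $\alpha_N\otimes\beta_N$. The minimizer has density
$$
\pi(x,z)=\exp\{(x\cdot z-\varphi_N(x)-\chi(z))/r^2\}.
$$
We extend the potentials off the atoms so that
$$
\int\pi(x,z)\beta_N(dz)=\int\pi(x,z)\alpha_N(dx)=1\qquad\text{for all }x,z. \tag{1}
$$
Once their additive constant is fixed, they are smooth in $(\mathbf x,\mathbf l)$. Define Markov kernels $P_x(dz)=\pi(x,z)\beta_N(dz)$ and $P_z^*(dx)=\pi(x,z)\alpha_N(dx)$.

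The Differentiable Ensemble Transform (DET) is
$$
\tilde x_i=\mathbf T_N(x_i),\qquad \mathbf T_N(x)=\int z\,P_x(dz).
$$
Its bias is $\mathcal D=\beta_N-\tilde\beta_N$, where $\tilde\beta_N=\frac1N\sum_i\delta_{\tilde x_i}$. We analyze the exact plan and its exact derivative.

## 3. Theoretical Analysis

We work under three assumptions, stated in Appendix A. Assumption A.1 asks for smooth positive densities on a smooth convex body. Assumption A.2 asks for a twice differentiable sampler. Assumption A.3 asks that the optimal map $\mathbf T^{(t)}$ from $\alpha^{(t)}$ to $\beta^{(t)}$ be bi-Lipschitz with Lipschitz Jacobian. The last is automatic for uniformly smooth models on uniformly convex domains.

### 3.1 Quantitative Bounds on the Derivative of the DET

Let $m=d+2$ and $n=d+4$. Write $\|\nu\|=\sup\{|\nu(\psi)|:\|\psi\|_{C^n(\mathcal X)}\le1\}$ and $\|\mathbf x\|_N^2=\frac1N\sum_i|x_i|^2$. To compare measures at length scale $r$, define for $p=1,2$
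$$
[G]_p=\sum_{j=1}^m r^{j-1}\|\nabla^jG\|_{L^p(\mathcal X)},\qquad
\|\nu\|_{*p}=\sup\{|\nu(G)|:G\in C^m,\ [G]_p\le1\}.
$$
A dot denotes a directional derivative. For instance,
$$
\dot\beta_N(G)=\sum_iw_i\nabla G(x_i)\cdot\dot x_i+\sum_iw_i\dot l_i\{G(x_i)-\beta_N(G)\}. \tag{2}
$$
The leading term of the bias will be
$$
\mathcal B_t(\psi)=\frac14\int\nabla^2\psi(\mathbf T^{(t)}x):\nabla\mathbf T^{(t)}(x)\,\alpha^{(t)}(dx).
$$

**Proposition 3.1.** *Let Assumptions A.1 and A.3 hold. For each $K\ge1$ there are $C_K,r_K>0$, independent of $t,\theta,N$, with the following property. Suppose that $r\le r_K$, that each $l_i$ lies in the range of $\log\omega_t$, and that*
$$
\|\alpha_N-\alpha^{(t)}\|_{*1}+\|\beta_N-\beta^{(t)}\|_{*1}\le Kr^2. \tag{3}
$$

*(a) We have $\|\mathcal D-\epsilon\mathcal B_t\|\le C_Kr^3$ and $\mathcal W_2(\beta_N,\tilde\beta_N)\le C_Kr$.*

*(b) In every direction, $\|\dot{\tilde{\mathbf x}}\|_N\le C_K(\|\dot{\mathbf x}\|_N+\|\dot{\mathbf l}\|_N)$. The second derivatives of $(\mathbf x,\mathbf l)\mapsto\tilde{\mathbf x}$ are bounded by $(N/r)^{C_K}$.*

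*(c) Suppose there are signed densities $\xi,\xi'$ of integral zero, bounded by $M_0$, such that $\|\dot\alpha_N-\xi\|_{*2}+\|\dot\beta_N-\xi'\|_{*2}\le M_0r$. Then $\|\dot{\mathcal D}\|\le C_KM_0r^2$.*

Part (c) does not require $\dot x_i$ to be a smooth function of $x_i$. This matters because neighbouring particles in a filter have different histories.

### 3.2 Consistency of DPF Gradients

Set
$$\kappa=\sup\|\partial_x\Psi_t\|+\sup|\nabla_x\log(f_t/q_t)|,$$
where $x$ is the previous state and the suprema are over all arguments. For the bootstrap filter, $\kappa$ is the Lipschitz constant of the sampler. For $s\le t$ let
$$h_{s,t}=L_{s+1}\cdots L_t1/(Z_{s+1}\cdots Z_t).$$
The following is our main result.

**Proposition 3.2.** *Under Assumptions A.1–A.3 there are positive constants $\epsilon_0,C_0,C,\Lambda$, independent of $N,T,\epsilon,\delta$, such that the following holds. Put $\Upsilon_T=\sum_{j=0}^{T-1}(\Lambda\kappa)^j$. Suppose that $0<\epsilon\le\epsilon_0$, $\delta\in(0,1)$ and*
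$$
N\epsilon^{\max(2,\,1+d/2)}\ge C_0\,\Upsilon_T^2\,\log(2NT/\delta)\,\log(1/\epsilon). \tag{4}
$$
*Then, with probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$, $t\le T$ and $\|\psi\|_{C^n}\le1$,*
$$
|\tilde\beta_N^{(t)}(\psi)-\beta^{(t)}(\psi)|+|\nabla_\theta\tilde\beta_N^{(t)}(\psi)-\nabla_\theta\beta^{(t)}(\psi)|\le C\epsilon, \tag{5}
$$
$$
|\hat\ell(\theta)-\ell(\theta)|+|\nabla_\theta\hat\ell(\theta)-\nabla_\theta\ell(\theta)|\le CT\epsilon. \tag{6}
$$
*On the same event, (5) also holds for $\beta_N^{(t)}$, we have $\mathcal W_1(\tilde\beta_N^{(t)},\beta^{(t)})\le C\sqrt\epsilon$, and*
$$
\Big|\hat\ell(\theta)-\ell(\theta)+\epsilon\sum_{s=1}^{T-1}\mathcal B_s(h_{s,T})\Big|\le\frac{CT\epsilon}{\sqrt{\log(1/\epsilon)}}. \tag{7}
$$
*The constant $\Lambda$ depends only on the domains and the bounds in Assumptions A.1 and A.3.*

For fixed $T$, take $\delta=1/N$ and the smallest $\epsilon$ allowed by (4). The score error is then
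$$
O\Big((\log^2N/N)^{\min\{1/2,\;2/(d+2)\}}\Big).
$$
For $d\le2$ this is the Monte Carlo rate up to a logarithm. If $\Lambda\kappa<1$, then $\Upsilon_T$ is bounded, and the same rate holds per observation for horizons polynomial in $N$.

Uniformity in $\theta$ allows optimization with a fixed seed. Suppose $\ell/T$ is $\mu$-strongly concave on $\Theta$, and let $\theta^*$ and $\hat\theta$ maximize $\ell$ and $\hat\ell$. The two first-order conditions give
$$\mu T|\hat\theta-\theta^*|^2\le|\nabla\hat\ell(\hat\theta)-\nabla\ell(\hat\theta)|\,|\hat\theta-\theta^*|,$$
so $|\hat\theta-\theta^*|\le C\epsilon/\mu$.

### 3.3 Limits on the Choice of Regularization

**Proposition 3.3.** *There are models satisfying Assumptions A.1–A.3, with $T=2$, that behave as follows.*

*(a) For every $d$ there are a model and $c>0$ such that, for all small $\epsilon$ and all $N,\delta$ satisfying (4), $\sup_\theta|\nabla\hat\ell-\nabla\ell|\ge c\epsilon$ with probability at least $1-\delta$.*

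*(b) For $d=1$ there are a model and a sequence $0<\epsilon_N\le1/N$ such that $\sup_\theta|\nabla\hat\ell-\nabla\ell|\to\infty$ in probability.*

Thus a small fixed $\epsilon$ can leave a gradient bias however large $N$ is. On the other hand, some lower bound on $\epsilon$ in terms of $N$ is necessary for (6).

## 4. Discussion

Backpropagation through the DPF recovers the score and the derivative of the filter, with a bias of order $\epsilon$ per observation. Any growth in the derivatives of individual particles affects only the number of particles required.

We have not shown that the exponent in (4) is optimal for $d\ge3$. Our analysis does not cover unbounded state spaces, truncated Sinkhorn iterations, approximate differentiation of the plan, or data-dependent rescaling of the cost. The constants depend on the dimension and are not meant as tuning rules.

## A. Notation and Assumptions

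### A.1 Assumptions

All bounds are uniform in $t$ and $\theta$.

**Assumption A.1.** The sets $\mathcal X$ and $\Theta$ are compact and convex with nonempty interior, and $\partial\mathcal X$ is smooth. The functions $f_t,q_t,g_t$ are bounded below by a positive constant and are bounded in $C^{n+1}$ as functions of $(\theta,x,x')$.

**Assumption A.2.** The map $(\theta,x)\mapsto\Psi_t(x,u)\in\mathcal X$ is bounded in $C^2$, uniformly in $u$.

**Assumption A.3.** The optimal map $\mathbf T^{(t)}=\nabla\varphi^{(t)}$ from $\alpha^{(t)}$ to $\beta^{(t)}$ is a bijection of $\mathcal X$. Its Jacobian is $\lambda$-Lipschitz and satisfies $\lambda^{-1}I\preceq\nabla\mathbf T^{(t)}\preceq\lambda I$.

By Assumption A.1, the densities of $\alpha^{(t)}$ and $\beta^{(t)}$ are uniformly Lipschitz and bounded above and below.

On a smooth uniformly convex domain, the optimal map between smooth positive densities is a diffeomorphism up to the boundary. Its $C^2$ norm is controlled by the domain, the lower bounds on the densities and their derivatives (Caffarelli, 1996; Urbas, 1997). On such a domain, Assumption A.3 therefore follows from Assumption A.1 if derivatives of every order are bounded uniformly in $t$.

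### A.2 Notation

Constants $c,C>0$ may change between occurrences and never depend on $N,r,t,T,\theta,\delta$. We write $\Gamma(u)=r^{-d}e^{-c|u|^2/r^2}$, where $c$ may also change.

A measure $\nu$ on $\mathcal X$ is *upper regular* if $\nu(B(x,r))\le Cr^d$ for all $x\in\mathcal X$. It is *regular* if also $\nu(B(x,r))\ge cr^d$. Bi-Lipschitz maps preserve upper regularity. By covering, an upper regular $\nu$ satisfies $\nu(B(x,\rho))\le C\rho^d$ for $\rho\ge r$, and
$$
\int\Gamma(u-w)\nu(dw)\le C,\qquad\int\Gamma(u-w)\Gamma(w-u')\nu(dw)\le C\Gamma(u-u').
$$
We use these bounds, and $(|u|/r)^j\Gamma(u)\le C\Gamma(u)$, without comment.

Fix a smooth probability density $\varrho$ supported in the interior of $\mathcal X$, and write $\bar G=\int G\varrho$.

## B. Auxiliary Results and Proof of Proposition 3.1

### B.1 Auxiliary Results

The first lemma is Sobolev's integral representation, truncated at scale $r$.

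**Lemma B.1.** *For $r\le1$ there are tensor-valued kernels $\mathsf K_j$, with Lipschitz constants at most $Cr^{-d-1}$, such that*
$$
G(x)-\bar G=\sum_{j=1}^mr^{j-1}\int_{\mathcal X}\mathsf K_j(x,z)\cdot\nabla^jG(z)\,dz,\qquad|\mathsf K_j(x,z)|\le C(r+|x-z|)^{1-d}.
$$
*Consequently, for every upper regular $\nu$ and Borel set $E$,*
$$
\int_E|G-\bar G|\,d\nu\le C\nu(E)^{1/d}[G]_1,\qquad\|G-\bar G\|_{L^2(\nu)}\le C[G]_2. \tag{8}
$$

*Proof.* Let $\gamma(s)=\int G(x+s(w-x))\varrho(w)\,dw$. Taylor's formula at $s$ gives
$$
\gamma(0)-\gamma(1)=-\int_s^1\gamma'+\sum_{j=1}^{m-1}\frac{(-s)^j}{j!}\gamma^{(j)}(s)+\frac{(-1)^m}{(m-1)!}\int_0^s\tau^{m-1}\gamma^{(m)}(\tau)\,d\tau .
$$
Average over $s\in[r/2,r]$. The right side becomes $\sum_jr^{j-1}\int_0^1c_j\gamma^{(j)}$, with $|c_j(s)|\le C\min\{1,(s/r)^{d+1}\}$. A change of variables gives the representation with
$$
\mathsf K_j(x,z)=\int_0^1c_j(s)s^{-d}\varrho\Big(x+\frac{z-x}s\Big)\Big(\frac{z-x}s\Big)^{\otimes j}ds .
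$$
The integrand vanishes unless $s\ge|z-x|/\operatorname{diam}\mathcal X$. It is bounded by $C(r+|z-x|)^{1-d}|z-x|s^{-2}$, and its gradient in $(x,z)$ by $Cr^{-d-1}$. This proves the kernel bounds.

Splitting at distance $\nu(E)^{1/d}$ from $z$ gives $\int_E(r+|x-z|)^{1-d}\nu(dx)\le C\nu(E)^{1/d}$, and hence the first bound in (8). The second follows from Schur's test. ∎

For the rest of Appendix B we assume the hypotheses of Proposition 3.1, drop $t$, and write $\mathbf S=\mathbf T^{-1}$. Constants may depend on $K$, and $r$ is small in terms of $K$.

A bump function at scale $r$ has $[G]_1\le Cr^{d-1}$. By (3), its integrals against $\alpha_N,\beta_N$ differ from those against $\alpha,\beta$ by $O(r^{d+1})$. Hence $\alpha_N$ and $\beta_N$ are regular.

For a function $h$ on the atoms and $p=1,2$, define
$$
\mathcal E_p(h)^p=r^{-d}\iint_{|z-z'|\le3r}|h(z)-h(z')|^p\,\beta_N(dz)\beta_N(dz').
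$$
Here $h$ may be any vector indexed by the particle labels, so coincident atoms need no special treatment.

**Lemma B.2.**

*(i) $\iint\Gamma(z-z')|h(z)-h(z')|^p\beta_N(dz)\beta_N(dz')\le C\mathcal E_p(h)^p$.*

*(ii) Let $\mathsf Ah(u)=\int\mathsf A(u,z)h(z)\beta_N(dz)$, with $\mathsf A1=0$ and $|\mathsf A(u,z)|\le C\Gamma(z-u)$. Then $\|\mathsf Ah\|_{L^p(\nu)}\le C\mathcal E_p(h)$ for upper regular $\nu$. The same holds with $\Gamma(z-\mathbf Tu)$.*

*(iii) Let $Q_x$ be a Markov kernel whose $\beta_N$-density lies between $cr^{-d}e^{-C|z-\mathbf Tx|^2/r^2}$ and $C\Gamma(z-\mathbf Tx)$. Then $\int Q_x|h-Q_xh|^p\,\alpha_N(dx)\asymp\mathcal E_p(h)^p$.*

*Proof.* (i) Pairs at distance at most $r$ are covered by the definition. Suppose $(j-1)r<|z-z'|\le jr$ with $j\ge2$. Divide the segment $[z,z']$ into $j$ equal parts. At each interior division point, draw independently from $\beta_N$ conditioned on the ball of radius $r$ about that point. This gives a chain from $z$ to $z'$ with links of length at most $3r$.

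Bound $|h(z)-h(z')|^p$ by $j^{p-1}$ times the expected sum over the links. Each conditional law has $\beta_N$-density at most $Cr^{-d}$. Given a link, each remaining endpoint lies in a ball of mass at most $C(jr)^d$. These pairs therefore contribute at most $Cj^{2d+p}e^{-c(j-1)^2}\mathcal E_p(h)^p$, which is summable in $j$.

(ii) Subtract from $h$ its $\beta_N$-average over $B(u,r)$, or over $B(\mathbf Tu,r)$. Apply Jensen's inequality, integrate in $u$, and use (i).

(iii) The integrand is comparable to $\iint|h(z)-h(z')|^pQ_x(dz)Q_x(dz')$. After integrating in $x$, the resulting density is at most $C\Gamma(z-z')$. It is at least $cr^{-d}$ when $|z-z'|\le3r$, as one sees by restricting $x$ to $B(\mathbf Sz,r)$. ∎

**Lemma B.3.** *Let $\mathsf p(x,z)=e^{x\cdot z/r^2}a(x)b(z)$ be, for each $x$, a probability density with respect to an upper regular $\nu$, with mean $\mathbf m(x)$. Suppose $\mathsf p\le C\Gamma(z-\mathbf Tx)$. Then for each fixed $j\ge1$,*
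$$
|\mathbf m-\mathbf T|\le Cr,\qquad|\nabla_x^j\mathsf p|\le Cr^{-j}\Gamma(z-\mathbf Tx),\qquad|\nabla^j\mathbf m|\le Cr^{1-j}.
$$
*The same holds with $x,z$ exchanged and $\mathbf T$ replaced by $\mathbf S$.*

*Proof.* The first bound is immediate. The others follow by induction from $\nabla_x\mathsf p=r^{-2}(z-\mathbf m(x))\mathsf p$ and $\nabla^j\mathbf m(x)=\int(z-\mathbf Tx)\otimes\nabla_x^j\mathsf p\,\nu(dz)$. ∎

Introduce the Bregman divergence
$$D(x,z)=\varphi(x)-\varphi(\mathbf Sz)-z\cdot(x-\mathbf Sz)\asymp|z-\mathbf Tx|^2.$$
Comparing entropic plans with $e^{-D/r^2}$ is a familiar idea; see Pal (2024). We need a pointwise comparison for atomic marginals, and obtain it by a De Giorgi–Stampacchia truncation argument.

**Lemma B.4.** *Uniformly on $\mathcal X^2$, $\pi(x,z)\asymp r^{-d}e^{-D(x,z)/r^2}$.*

*Proof.* **A reference kernel.** Let $D_0(x,x')=\frac12\{D(x,\mathbf Tx')+D(x',\mathbf Tx)\}$. Since $\nabla^2\varphi$ is Lipschitz,
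$$|D(x,\mathbf Tx')-D_0(x,x')|\le C|x-x'|^3.$$
For a continuous cost on a compact space, Schrödinger potentials exist, are continuous, and are unique up to a constant (Nutz, 2022). By symmetry there is thus a continuous $b>0$ such that
$$k_0(x,x')=r^{-d}b(x)b(x')e^{-D_0(x,x')/r^2}$$
has $\alpha$-integral one in each variable.

We claim that $b\asymp1$. Let $b_*=b(x_*)$ be its maximum. For some fixed $\tau\in(0,1)$ and all $x\in B(x_*,r)$,
$$D_0(x,x')\ge\tau D_0(x_*,x')+c|x-x'|^2-Cr^2.$$
Hölder's inequality in the marginal equation at $x$ gives $1/b(x)\le Cb_*^{-\tau}b_*^{1-\tau}$. The marginal equation at $x_*$ then gives $1/b_*\ge cb_*^{2\tau-1}$. Hence $b_*\le C$, and $1/b\le Cb_*\le C$ everywhere.

Put $k(x,z)=r^{-d}b(x)b(\mathbf Sz)e^{-D(x,z)/r^2}$. Then
$$
|k(x,z)-k_0(x,\mathbf Sz)|\le Cr\,\Gamma(z-\mathbf Tx),\qquad k_1(z):=\int k(x,z)\alpha(dx)=1+O(r). \tag{9}
$$
Define Markov kernels $Q_x(dz)\propto k(x,z)\beta_N(dz)$ and $Q_z^*(dx)=k(x,z)\alpha(dx)/k_1(z)$. Both have densities comparable to $k$.

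**Controlling the marginal of $Q$.** For any $h$, put $G=Qh$ and $G'=Q^*G$. Lemmas B.2 and B.3 give
$$
r[G]_1+r[G']_1+\|G'-h\|_{L^1(\beta_N)}\le C\mathcal E_1(h). \tag{10}
$$
Decompose
$$
\alpha_N(G)-\beta_N(h)=(\alpha_N-\alpha)(G)+(\beta-\beta_N)(G')+\{\alpha(G)-\beta(G')\}+\beta_N(G'-h).
$$
The first two terms are $O(r\mathcal E_1(h))$ by (3) and (10). The third equals
$$\iint\frac{k(x,z)}{k_1(z)}\{G(\mathbf Sz)-G(x)\}\,\alpha(dx)\beta(dz).$$
This integral vanishes by symmetry if $k/k_1$ is replaced by $k_0(x,\mathbf Sz)$. Also $|G(x)-G(x')|\le\iint|h(u)-h(u')|Q_x(du)Q_{x'}(du')$. So (9) and Lemma B.2(i) bound the third term by $Cr\mathcal E_1(h)$.

The definition of $G$ gives $\beta_N(k_1(G'-h))=0$. The fourth term therefore equals $\beta_N((1-k_1)(G'-h))$, and (9) and (10) apply. Altogether,
$$
|\alpha_N(Qh)-\beta_N(h)|\le Cr\,\mathcal E_1(h). \tag{11}
$$

**Truncation.** There is a function $v$ on $\mathcal X$ such that $\pi(x,z)$ is the density of $Q_x$ multiplied by $e^{v(z)}/Q_xe^v$. Normalize $v$ to have $\beta_N$-median zero. For $s\ge0$ take $h=(v-s)_+$ or $h=-(-v-s)_+$. In either case write $a(s)=\beta_N(h\ne0)\le\frac12$.

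Both $h$ and $v-h$ are nondecreasing functions of $v$. Chebyshev's association inequality, followed by nonnegativity of relative entropy, gives
$$P_xh\ge Q_x(he^h)/Q_xe^h\ge\log Q_xe^h.$$
Let $E=\{h>Q_xh\}$ and $0<\tau\le1$. Apply the Gibbs variational inequality to the $Q_x$-density $1+\tau(1_E-Q_x(E))$. Its relative entropy is at most $\tau^2Q_x(E)Q_x(E^c)$. This is at most $\tau^2Q_x(h\ne0)$, because $\{h=0\}$ lies wholly in $E$ or in $E^c$. Thus
$$
P_xh\ge Q_xh+\tfrac\tau2Q_x|h-Q_xh|-\tau^2Q_x(h\ne0).
$$
Integrate against $\alpha_N$. Using $\alpha_NP=\beta_N$, $\alpha_NQ\le C\beta_N$, Lemma B.2(iii) and (11), we get
$$c\tau\,\mathcal E_1(h)\le Cr\,\mathcal E_1(h)+C\tau^2a(s).$$
Taking $\tau$ to be a large constant multiple of $r$ yields $\mathcal E_1(h)\le Cr\,a(s)$.

**Iteration.** By (10), $[G']_1\le Ca(s)$ and $\|G'-h\|_{L^1(\beta_N)}\le Cr\,a(s)$. Applying (8) on $\{h=0\}$ gives $|\overline{G'}|\le Ca(s)$. Applying it on $\{h\ne0\}$ then gives
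$$
\int_s^\infty a=\beta_N(|h|)\le C\{r+a(s)^{1/d}\}a(s).
$$
Set $s_0=0$ and $s_{j+1}=s_j+2C(r+2^{-j/d})$. Since $a$ is nonincreasing, induction gives $a(s_j)\le2^{-j}$. As $s_j\le C_1+2Cjr$, it follows that $a(s)\le2e^{-c(s-C_1)/r}$. Hence
$$\int_{|v|>C_1+1}e^{|v|}\,d\beta_N\le Ce^{-c/r}=o(r^d).$$
The density of $Q_x$ is at most $Cr^{-d}$, so $Q_xe^v\asymp1$. The second equation in (1) now gives $e^{v(z)}\asymp1$ for every $z\in\mathcal X$. ∎

### B.2 Proof of Proposition 3.1

By Lemma B.4, Lemma B.3 applies to $\pi$ in both variables. Fix $\|\psi\|_{C^n}\le1$ and set
$$
\zeta=z-\mathbf T_Nx,\qquad M(x)=\nabla^2\psi(\mathbf T_Nx),
$$
$$
R(x,z)=\psi(z)-\psi(\mathbf T_Nx)-\nabla\psi(\mathbf T_Nx)\cdot\zeta=\tfrac12M(x):\zeta\zeta^\top+O(|\zeta|^3).
$$
Let $H(x)=P_xR(x,\cdot)=P\psi(x)-\psi(\mathbf T_Nx)$, so that $\mathcal D(\psi)=\alpha_N(H)$. The chain rule gives $|\nabla^jM|\le Cr^{1-j}$ for $1\le j\le m$.

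**Part (a).** We have $P_x(\zeta\zeta^\top)=r^2\nabla\mathbf T_N(x)=O(r^2)$. This proves the Wasserstein bound and shows that
$$H=\tfrac12r^2M:\nabla\mathbf T_N+O(r^3).$$
In $\alpha_N(M:\nabla\mathbf T_N)$ we make three replacements, each at cost $O(r)$. First replace $\alpha_N$ by $\alpha$, using (3) and $[M:\nabla\mathbf T_N]_1\le C/r$. Next replace $M$ by $\nabla^2\psi\circ\mathbf T$, using $|\mathbf T_N-\mathbf T|\le Cr$. Finally replace $\nabla\mathbf T_N$ by $\nabla\mathbf T$, integrating by parts against the Lipschitz field $\alpha\,\nabla^2\psi\circ\mathbf T$. Since $r^2/2=\epsilon/4$, part (a) follows.

**The linearized equation.** Write $\operatorname{Cov}_x$ for covariance under $P_x$, and define
$$
\mathcal Q(h,h')=r^{-2}\int\operatorname{Cov}_x(h,h')\,\alpha_N(dx),\qquad\|h\|_{\mathcal Q}=\mathcal Q(h,h)^{1/2}.
$$
Lemma B.2(iii) gives $\|h\|_{\mathcal Q}\asymp\mathcal E_2(h)/r$. By Lemma B.2(ii), for upper regular $\nu$ and fixed $j\ge1$,
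$$
\begin{aligned}
\|\nabla^jPh\|_{L^2(\nu)}+\|\nabla^jP^*Ph\|_{L^2(\nu)}&\le Cr^{1-j}\|h\|_{\mathcal Q},\\
\|P^*Ph-(Ph)\circ\mathbf S\|_{L^2(\nu)}&\le Cr\|h\|_{\mathcal Q}.
\end{aligned} \tag{12}
$$
For fixed $x$ and fixed $h\in C^1$, differentiation gives
$$
\dot P_xh=\dot\beta_N\big(\pi(x,\cdot)(h-P_xh)\big)-r^{-2}\operatorname{Cov}_x(h,\dot\chi). \tag{13}
$$
Differentiating $\alpha_N(Ph)=\beta_N(h)$ and using (1), we obtain
$$
\mathcal Q(h,\dot\chi)=\dot\alpha_N(Ph)-\dot\beta_N(P^*Ph). \tag{14}
$$

**Part (b).** Let $V=\|\dot{\mathbf x}\|_N+\|\dot{\mathbf l}\|_N$, and note that $w_i\asymp1/N$. By (2), (8) and (12), the right side of (14) is at most $CV\|h\|_{\mathcal Q}$. Thus $\|\dot\chi\|_{\mathcal Q}\le CV$. Equation (13) with $h(z)=z$ gives
$$
\dot{\tilde x}_i=\nabla\mathbf T_N(x_i)\dot x_i+\dot\beta_N\big(\pi(x_i,\cdot)(\cdot-\mathbf T_Nx_i)\big)-\nabla P\dot\chi(x_i).
$$
The first and last terms have $\|\cdot\|_N$-norm at most $CV$, by Lemma B.3 and (12). The middle term is bounded by $C\sum_jw_j\Gamma(x_j-\mathbf Tx_i)(|\dot x_j|+r|\dot l_j|)$, so Schur's test gives the same bound for it.

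For second derivatives, write $P_{ij}\propto\exp(x_i\cdot x_j/r^2+c_j)$, with rows summing to one. The vector $\mathbf c$ is determined by $\sum_jc_j=0$ and $\frac1N\sum_iP_{ij}=w_j$. The Jacobian of this system in $\mathbf c$ is the matrix of $r^2\mathcal Q$. By (8) and (12),
$$
\operatorname{Var}_{\beta_N}(h)=r^2\|h\|_{\mathcal Q}^2+\operatorname{Var}_{\alpha_N}(Ph)\le C\|h\|_{\mathcal Q}^2 .
$$
On vectors with zero sum, the inverse Jacobian therefore has norm at most $CN/r^2$. The first two partial derivatives of $P_{ij}$ and $w_j$ in $(\mathbf x,\mathbf l,\mathbf c)$ are bounded by a power of $N/r$. Differentiating the system twice proves the claim.

**Part (c): approximating $\dot\chi$.** By linearity, take $M_0=1$. Let $u$ solve the linearized Monge–Ampère equation
$$
\int\nabla u(\mathbf Tx)\cdot\nabla G(x)\,\alpha(dx)=\int\xi G-\int\xi'\,G\circ\mathbf S\qquad\text{for all }G\in H^1(\mathcal X). \tag{15}
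$$
For $u\circ\mathbf T$ this is a Neumann problem. Its coefficient $\alpha(\nabla\mathbf T)^{-1}$ is symmetric, Lipschitz and uniformly elliptic. Its source $\xi-(\xi'\circ\mathbf T)\det\nabla\mathbf T$ is bounded with integral zero.

On a smooth bounded domain, such a problem has a solution whose gradient is bounded in $C^{1/2}$ by a constant times the supremum of the source. The constant depends only on the domain and the coefficient bounds (Lieberman, 2013, Chapter 5). Hence $\|\nabla u\|_{C^{1/2}}\le C$.

Put $F=P(\nabla u)$. Then $|F-\nabla u\circ\mathbf T|\le Cr^{1/2}$ and $|\nabla^jF|\le Cr^{-j}$. The remainder $u(z)-u(\mathbf Tx)-F(x)\cdot(z-\mathbf Tx)$ has $L^2(P_x)$-norm $O(r^{3/2})$. Since $\nabla Ph=r^{-2}\operatorname{Cov}_x(h,z)$, we get
$$
\mathcal Q(h,u)=\alpha_N(F\cdot\nabla Ph)+O(r^{1/2}\|h\|_{\mathcal Q}).
$$
By (12), $[F\cdot\nabla Ph]_1\le Cr^{-1}\|h\|_{\mathcal Q}$. We may thus replace $\alpha_N$ by $\alpha$, and then $F$ by $\nabla u\circ\mathbf T$, within the same error. Equations (15) and (12) give
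$$
\mathcal Q(h,u)=\int\xi\,Ph-\int\xi'\,P^*Ph+O(r^{1/2}\|h\|_{\mathcal Q}).
$$
By (12), (14) and the hypothesis of (c), the difference of integrals equals $\mathcal Q(h,\dot\chi)+O(r\|h\|_{\mathcal Q})$. Choosing $h=\dot\chi-u$ yields
$$
\|\dot\chi-u\|_{\mathcal Q}\le Cr^{1/2},\qquad\text{and so}\qquad\|\dot\chi\|_{\mathcal Q}\le C. \tag{16}
$$

**Part (c): a boundary estimate.** We turn the half-order rate (16) into a boundary bound, an idea used in homogenization by Shen (2017). By (12), the field $Y=\nabla P(\dot\chi-u)$ satisfies $\|Y\|_{L^2}\le Cr^{1/2}$ and $\|\nabla Y\|_{L^2}\le Cr^{-1/2}$. The trace inequality gives
$$\|Y\|_{L^2(\partial\mathcal X)}^2\le C\|Y\|_{L^2}\|Y\|_{H^1}\le C.$$
Also $|\nabla Pu|\le C$, because $u$ is Lipschitz. Therefore $G_0=P\dot\chi$ satisfies
$$
\|\nabla G_0\|_{L^2(\partial\mathcal X)}\le C,\qquad\|\nabla^jG_0\|_{L^2(\mathcal X)}\le Cr^{1-j}\quad(j\ge1). \tag{17}
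$$

**Part (c): controlling $\dot{\mathcal D}$.** Since $\dot P_x1=0$, we have $\dot H(x)=\dot P_x\psi-\nabla\psi(\mathbf T_Nx)\cdot\dot P_xz=\dot P_xR(x,\cdot)$. So (13) gives
$$
\dot{\mathcal D}(\psi)=\dot\alpha_N(H)+\dot\beta_N(H^*)-r^{-2}\int\operatorname{Cov}_x(R(x,\cdot),\dot\chi)\,\alpha_N(dx), \tag{18}
$$
where $H^*(z)=\int\pi(x,z)\{R(x,z)-H(x)\}\alpha_N(dx)$.

We have $\nabla_xR=-\nabla\mathbf T_N\,M\zeta$ and $\nabla_zR=\nabla\psi(z)-\nabla\psi(\mathbf T_Nx)$. Hence, for $0\le j\le m$,
$$|\nabla_x^jR|+|\nabla_z^jR|\le Cr^{2-j}(1+|\zeta|/r)^2.$$
Lemma B.3 then gives $|H|+|H^*|\le Cr^2$ and $[H]_2+[H^*]_2\le Cr$. By the hypothesis of (c), the first two terms of (18) are $O(r^2)$.

For the last term, the identity $\nabla_x^2\pi=r^{-4}\{\zeta\zeta^\top-P_x(\zeta\zeta^\top)\}\pi$ shows that $\operatorname{Cov}_x(\zeta\zeta^\top,\dot\chi)=r^4\nabla^2G_0(x)$. The cubic remainder of $R$ contributes at most $Cr^2\|\dot\chi\|_{\mathcal Q}$. The last term is therefore
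$$-\tfrac12r^2\alpha_N(M:\nabla^2G_0)+O(r^2).$$
By (17), $[M:\nabla^2G_0]_1\le Cr^{-2}$, so (3) gives $|(\alpha_N-\alpha)(M:\nabla^2G_0)|\le C$. Finally, $\alpha M$ has bounded Lipschitz norm, so integration by parts and (17) give $|\alpha(M:\nabla^2G_0)|\le C$. This proves (c). ∎

## C. Proof of Proposition 3.2

A dot now denotes a partial derivative in $\theta$. Put $\vartheta=(\log(1/\epsilon))^{-1/2}\le1$. For large $C_0$, condition (4) implies that $N\ge2$, $\Upsilon_T\le N$ and $1/r\le N$.

Let $V_t$ and $W_t$ be the suprema over $\theta$ of the $\|\cdot\|_N$-norms of the first and second partial derivatives of $\tilde{\mathbf X}_t$. Let $\mathcal F_t$ be generated by the seeds up to time $t$. For $\varpi^i=1$ and for $\varpi^i=\omega_t^i$, define the sampling error
$$
\mathcal S(G)=\frac1N\sum_i\big\{\varpi^iG(X_t^i)-\mathbb E[\varpi^iG(X_t^i)\mid\mathcal F_{t-1}]\big\}.
$$

**Lemma C.1.** *Fix $C_1$, and let $C_0$ in (4) be large enough in terms of $C_1$. Suppose $V_{t-1}\le C_1\Upsilon_T$ and $W_{t-1}\le N^{C_1}$. Then, with conditional probability at least $1-\delta/T$, for both choices of $\varpi$ and all $\theta$ and $G$,*
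$$
|\mathcal S(G)|\le r^2(|\bar G|+[G]_1),\qquad|\dot{\mathcal S}(G)|\le r(|\bar G|+[G]_2),\qquad\|\mathcal S\|+\|\dot{\mathcal S}\|\le\vartheta r^2 .
$$

*Proof.* Let $\sigma=\Upsilon_T\sqrt{\log(2NT/\delta)/N}$. Condition (4) gives
$$\sigma\le CC_0^{-1/2}\vartheta\min(r^2,r^{1+d/2}). \tag{19}$$
First fix $\theta$. The summands of $\mathcal S$ and $\dot{\mathcal S}$ are conditionally independent and centred; for $\dot{\mathcal S}$ this uses dominated convergence.

For $\rho\in\{r,1\}$, consider the Hilbert norm $(|\bar G|^2+\sum_{j=1}^m\rho^{2j-2}\|\nabla^jG\|_{L^2}^2)^{1/2}$. By scaled Sobolev embedding, $\|G\|_{C^1}$ is at most $C\rho^{-d/2}$ times this norm. The $i$th summands thus have dual norm at most $C\rho^{-d/2}(1+|\dot{\tilde X}_{t-1}^i|)/N$.

Independent centred Hilbert-valued variables with $\|\xi_i\|\le b_i$ satisfy $\mathbb P(\|\sum_i\xi_i\|\ge s)\le2\exp(-s^2/(2\sum_ib_i^2))$ (Pinelis, 1994). Hence $\mathcal S$ and $\dot{\mathcal S}$ have dual norm at most $C\sigma\rho^{-d/2}$, outside an event of probability $N^{-C_2}\delta/T$. Here $C_2$ can be made arbitrarily large by increasing $C$. With (19), this gives the second and third bounds.

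For the first bound, Lemma B.1 reduces the problem to bounding $\mathcal S(1)$, which is already done, and $\sup_z|\mathcal S(\mathsf K_j(\cdot,z))|$. The variables $\varpi^i\mathsf K_j(X_t^i,z)$ are bounded by $Cr^{1-d}$. Since $q_t$ is bounded, their second moments are at most
$$C\int_{\mathcal X}(r+|x-z|)^{2-2d}dx\le C\vartheta^{-2}\max(1,r^{2-d}).$$
For fixed $z$, Bernstein's inequality gives, with the same exceptional probability,
$$
|\mathcal S(\mathsf K_j(\cdot,z))|\le C\sigma\vartheta^{-1}\max(1,r^{1-d/2})+C\sigma^2r^{1-d}\le CC_0^{-1/2}r^2 .
$$

All these quantities are $N^C$-Lipschitz in $\theta$, and in $z$ where it occurs. This follows from the bounds on $V_{t-1}$ and $W_{t-1}$, Lemma B.1, and the embedding $H^m\subset C^2$. A union bound over a net of cardinality polynomial in $N$ makes the estimates uniform. ∎

We also need the classical forgetting argument (Del Moral & Guionnet, 2001). Define $J_t\psi=L_t(\psi-\beta^{(t)}(\psi))/Z_t$.

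**Lemma C.2.** *There is $\gamma\in(0,1)$ such that, for $s<t$,*
$$
\|J_{s+1}\cdots J_t\psi\|_{C^n}\le C\gamma^{t-s}\|\psi\|_\infty,\qquad\|h_{s,t}\|_{C^n}\le C.
$$
*Moreover $|\dot\beta^{(t)}(\psi)|+\|\dot J_t\psi\|_{C^n}\le C\|\psi\|_\infty$ and $|\dot Z_t|\le C$.*

*Proof.* We have $Z_t\asymp1$, and $L_t,\dot L_t$ are bounded from $L^\infty$ to $C^n$. The ratio of any two values of $h_{s,t}$ is at most $\sup f/\inf f$, and $\beta^{(s)}(h_{s,t})=1$. So $h_{s,t}\asymp1$. Next,
$$
J_{s+1}\cdots J_t\psi=h_{s,t}\,R_{s+1}\cdots R_t(\psi-\beta^{(t)}(\psi)),\qquad R_j\psi=L_j(h_{j,t}\psi)/L_jh_{j,t}.
$$
The Markov kernels $R_j$ have densities bounded below, so each contracts oscillations by a fixed factor $\gamma<1$. The function multiplying $h_{s,t}$ has mean zero under $h_{s,t}\beta^{(s)}$. This proves the first two bounds in $L^\infty$, and smoothing by $L_{s+1}$ upgrades them to $C^n$. The remaining bounds follow by iterating
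$$\dot\beta^{(t)}(\psi)=\dot\beta^{(t-1)}(J_t\psi)+\beta^{(t-1)}\big(\dot L_t(\psi-\beta^{(t)}(\psi))\big)/Z_t.\qquad∎$$

*Proof of Proposition 3.2.* Define
$$
\alpha_t'=\tilde\beta_N^{(t-1)}q_t,\qquad Z_t'=\tilde\beta_N^{(t-1)}(L_t1),\qquad\beta_t'=\tilde\beta_N^{(t-1)}L_t/Z_t'.
$$
The global error $E_t=\tilde\beta_N^{(t)}-\beta^{(t)}$ and the local error $e_t=\tilde\beta_N^{(t)}-\beta_t'$ satisfy the exact recursion
$$
E_t=E_{t-1}J_t+e_t+\rho_t,\qquad\rho_t=-\frac{E_{t-1}(L_t1)}{Z_t'}\,E_{t-1}J_t,\qquad E_0=0. \tag{20}
$$
We prove by induction that, with probability at least $1-t\delta/T$, for all $s\le t$ and all $\theta$,
$$
\|E_s\|\le K_1r^2,\qquad\|\dot E_s\|\le K_2r^2,\qquad V_s\le C_1\Upsilon_T,\qquad W_s\le N^{C_1}, \tag{21}
$$
and that the estimates (22) and (23) below hold at those times.

Constants are chosen in the order $K_1$, $K$, $(\Lambda,C_1,K_2)$, $\epsilon_0$, $C_0$. The letter $A$ denotes constants that depend on none of these, nor on Assumption A.2. We may assume $(K_1+K_2)r^2\le1$. Suppose the claim holds up to time $t-1$, and work on the event of Lemma C.1.

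**Checking the hypotheses of Proposition 3.1.** Test $E_{t-1}$ and $\dot E_{t-1}$ against $q_t(x'|\cdot)$, $f_t(x'|\cdot)$ and $L_t1$. With Lemma C.2, this gives the density bounds
$$
\|\alpha_t'-\alpha^{(t)}\|_\infty+\|\beta_t'-\beta^{(t)}\|_\infty\le AK_1r^2,\qquad\|\dot\alpha_t'\|_\infty+\|\dot\beta_t'\|_\infty+|\dot Z_t'|\le A .
$$
For $\varpi=1$ we have $\alpha_N^{(t)}-\alpha_t'=\mathcal S$. For $\varpi=\omega_t$ we have
$$
\hat Z_t=Z_t'+\mathcal S(1)\asymp1,\qquad(\beta_N^{(t)}-\beta_t')(G)=\mathcal S(G-\beta_t'(G))/\hat Z_t .
$$
Differentiate these identities, and apply Lemma C.1 and (8) for Lebesgue measure. Both $\nu=\alpha_N^{(t)}-\alpha_t'$ and $\nu=\beta_N^{(t)}-\beta_t'$ then satisfy
$$
\|\nu\|_{*1}\le Ar^2,\qquad\|\dot\nu\|_{*2}\le Ar,\qquad\|\nu\|+\|\dot\nu\|\le A\vartheta r^2 .
$$
Hence (3) holds with $K=A(K_1+1)$. Part (c) applies with $\xi=\dot\alpha_t'$, $\xi'=\dot\beta_t'$ and $M_0=A$. Since $e_t=(\beta_N^{(t)}-\beta_t')-\mathcal D$, we obtain
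$$
\|e_t+\epsilon\mathcal B_t\|\le A\vartheta r^2+C_Kr^3,\qquad\|\dot e_t\|\le A(1+C_K)r^2. \tag{22}
$$

**Controlling $E_t$ and $\dot E_t$.** For small $\epsilon_0$, (22) gives $\|e_t\|\le Ar^2$, and $\|\rho_t\|\le AK_1^2r^4\le r^2$. Iterating (20) with Lemma C.2 yields $\|E_t\|\le Ar^2$. This constant does not depend on $K_1$, so we take it as $K_1$.

Differentiating (20) gives
$$\dot E_t=\dot E_{t-1}J_t+E_{t-1}\dot J_t+\dot e_t+\dot\rho_t.$$
Here $\|\dot\rho_t\|\le AK_1(K_1+K_2)r^4\le r^2$ for small $\epsilon_0$. Iteration gives $\|\dot E_t\|\le A(1+K_1+C_K)r^2$, and we take this constant as $K_2$.

**Controlling the particle derivatives.** With $l_t^i=\log\omega_t^i$, the chain rule gives
$$|\dot X_t^i|+|\dot l_t^i|\le C+A\kappa|\dot{\tilde X}_{t-1}^i|.$$
Second derivatives obey the same inequality, with $C$ replaced by $C(1+|\nabla_\theta\tilde X_{t-1}^i|)^2$. Set $\Lambda=AC_K$. Proposition 3.1(b) gives
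$$
V_t\le\Lambda\kappa V_{t-1}+C,\qquad W_t\le\Lambda\kappa W_{t-1}+N^C(1+V_{t-1})^2, \tag{23}
$$
with $C$ independent of $C_1$. As $V_0=W_0=0$, we get $V_t\le C\Upsilon_T$ and $W_t\le N^C(1+C\Upsilon_T)^2\Upsilon_T$. Since $\Upsilon_T\le N$, this fixes $C_1$ and completes the induction.

**Conclusion.** Bound (5) follows from (21), and Proposition 3.1(a),(c) transfers it to $\beta_N^{(t)}$. The difference
$$\hat Z_t-Z_t=\mathcal S(1)+E_{t-1}(L_t1)$$
and its derivative are both $O(r^2)$. Since $Z_t,\hat Z_t\asymp1$ and $\dot Z_t=O(1)$, summing over $t$ gives (6).

A 1-Lipschitz function can be extended and mollified to a function $G$ within uniform distance $r$ of it, with $[G]_1\le C$. So (3) gives $\mathcal W_1(\beta_N^{(t)},\beta^{(t)})\le Cr$. Proposition 3.1(a) then gives the Wasserstein claim.

Finally, (20), (22) and Lemma C.2 give
$$
\log\frac{\hat Z_t}{Z_t}=E_{t-1}(h_{t-1,t})+O(\vartheta r^2)=-\epsilon\sum_{s=1}^{t-1}\mathcal B_s(J_{s+1}\cdots J_{t-1}h_{t-1,t})+O(\vartheta r^2).
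$$
The argument of $\mathcal B_s$ equals $h_{s,t}-h_{s,t-1}$ up to an additive constant, and $\mathcal B_s$ vanishes on constants. The sum over $t$ telescopes to (7). ∎

## D. Proof of Proposition 3.3

In both examples $\Theta=[-\frac12,\frac12]$, $T=2$, and $f_1=q_1$ is uniform.

**Part (a).** Let $\mathcal X$ be the unit ball, and write $x_1$ for the first coordinate of $x$. Take $g_1$ constant, $g_2(x)\propto2+x_1$, and
$$f_2(x'|x)=q_2(x'|x)=(1+\theta|x|^2x_1')/|\mathcal X|.$$
To sample from $q_2$, start at a uniform point and follow
$$\frac{dX}{da}=\frac{1-|X|^2}{2(1+aX_1)}\,(1,0,\dots,0)$$
from $a=0$ to $a=\theta|x|^2$. The density $(1+ax_1)/|\mathcal X|$ solves the continuity equation for this flow. The sampler is smooth and the ball is uniformly convex, so Assumptions A.1–A.3 hold.

Here $\mathbf T^{(1)}$ is the identity, and
$$
h_{1,2}(x)=\frac{2+\theta|x|^2/(d+2)}{2+\theta d/(d+2)^2},\qquad\mathcal B_1(h_{1,2})=\frac{d(d+2)\theta}{4(d+2)^2+2d\theta}.
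$$
By (7), for small $\epsilon$ the values of $\hat\ell-\ell$ at $\theta=0$ and $\theta=\frac12$ differ by at least $c\epsilon$. The mean value theorem proves (a).

**Part (b).** Let $\mathcal X=[-1,1]$, and let $F_a$ be the distribution function of the density $(1+ax)/2$. Sample $X_1^i=F_{\varsigma_i\theta}^{-1}(u_i)$, with independent uniform signs $\varsigma_i$ and uniform $u_i\in(0,1)$. This sample is uniform for every $\theta$.

Take $g_1(x)\propto4+x$, $f_2(x'|x)=(2+xx')/4$ and $g_2$ constant. Let $q_2$ be uniform, with $X_2^i=U_2^i$. The assumptions hold, $\ell$ is constant in $\theta$, and
$$\hat Z_2\propto2+\frac1N\sum_i\tilde X_1^iU_2^i.$$

Fix $N$ and the seed. When the particles are distinct, the entropic plan converges as $\epsilon\to0$ to the unique optimal plan, which is monotone. The particle of rank $k$ is then sent to $m_k(\theta)$, the average of the quantile function of $\beta_N^{(1)}$ over $((k-1)/N,k/N)$. Each $m_k$ is continuous in $\theta$.

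Almost surely, particles of equal sign never meet. Particles with $\varsigma_i=1=-\varsigma_j$ move in opposite directions, and cross at
$$\theta=\frac{2(u_i-u_j)}{(u_i+u_j-1)^2-1}$$
whenever this value lies in $\Theta$. These crossing values are almost surely distinct.

With probability tending to one, two particles of opposite sign have $u_i,u_j$ near $\frac12$, and a third has its uniform variable near $1$. There is then a crossing at an interior point $\theta_*$ between ranks $k$ and $k+1<N$.

We claim that $m_k(\theta_*)<m_{k+1}(\theta_*)$. Otherwise one atom would cover both quantile intervals. A single particle cannot do so, since its weight is less than $2/N$. The double atom cannot either: $g_1$ is strictly increasing, so the lowest $k+1$ particles have total weight less than $(k+1)/N$.

The limit of $\sum_i\tilde X_1^iU_2^i$ therefore jumps at $\theta_*$ by $\pm(m_{k+1}-m_k)(U_2^i-U_2^j)$, which is almost surely nonzero. Since $\hat Z_1$ is continuous, the limit of $\hat\ell$ jumps too. A pointwise limit of uniformly Lipschitz functions cannot have a jump. So on this event $\sup_\theta|\partial_\theta\hat\ell|\to\infty$ as $\epsilon\to0$.

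Choose $\epsilon_N\le1/N$ so small that the supremum exceeds $N$ on this event, except on a set of probability $1/N$. This proves (b). ∎
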